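# Random Projection of Hyperbolic Space onto Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Euclidean distance is, up to scaling, the average of its projections onto random lines. We prove a counterpart for real hyperbolic space $\mathbb H^d$, with trees in place of lines. On a ball of any radius, we construct a data-oblivious random map to a tree such that the average of $O(\varepsilon^{-7/2}\log n)$ copies preserves all distances among $n$ given points within a factor $1\pm\varepsilon$, with high probability. The bound is independent of the dimension, the radius and the separation of the points. We then embed all of $\mathbb H^d$, with distortion $1+\varepsilon$ and no additive error, into an $\ell_1$-product of $O_\varepsilon(d\log d)$ real trees. For fixed $\varepsilon$, the first bound is optimal when $d\ge\log n$, and the second is optimal up to the factor $\log d$.

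As a consequence, every $n$-point hyperbolic metric embeds into $\ell_1$ with distortion $1+\varepsilon$ and dimension $O_\varepsilon(\log^2 n)$. We also prove a lower bound of $\Omega_\varepsilon\big((\log n)^{2-O(\sqrt\varepsilon\log(1/\varepsilon))}\big)$. In contrast, dimension $O_\varepsilon(\log n)$ suffices for both Euclidean metrics and tree metrics.

## 1 Introduction

Projection onto a random line is a basic tool of high-dimensional geometry. It ignores the data, preserves each distance in expectation, and has light tails in every dimension. It underlies the Johnson–Lindenstrauss lemma [17], Euclidean locality sensitive hashing (LSH) [11], and the almost isometric embedding of $\ell_2^d$ into $\ell_1^{O(d)}$ [14].

Hyperbolic space is used to represent hierarchical data because it resembles a tree. In one direction the resemblance is precise: after scaling, every finite tree embeds into $\mathbb H^2$ with distortion $1+\varepsilon$ [26]. The converse fails for a single tree, since small hyperbolic balls are nearly Euclidean. We ask how many trees are needed to recover hyperbolic distances at all scales.

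Deng, Gao, Lu, Luo and Xin [12] recently built hyperbolic LSH from two tools. The first is a random cut by a geodesic, analyzed through Crofton's formula. It is unbiased, but rarely separates a pair that is close relative to the size of the domain. The second is a Gaussian projection onto $\mathbb H^2$. It retains between $0.63$ and $1$ times each distance in expectation, and averaging does not remove this bias. In this paper we arrange Crofton cuts into a tree, and obtain a projection with both small bias and light tails.

### 1.1 Tree Product Framework

A *tree* is a real tree: a metric space in which any two points are joined by a unique arc, and that arc is a geodesic. A *finite tree* is a finite weighted tree together with the points on its edges. Products of trees carry the sum of the coordinate distances.

A map has *distortion* at most $K$ if, after rescaling the target, it multiplies every distance by a factor in $[1,K]$. In particular, we may average the coordinate distances instead of summing them.

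Hyperbolic space has curvature $-1$ and distance $d_{\mathbb H}$. Throughout, $n,d\ge2$, $0<\varepsilon\le1/2$, and $\log$ has base two. The letter $C$ denotes an absolute constant that may change between occurrences. A subscript $\varepsilon$ allows dependence on $\varepsilon$.

### 1.2 Our Results and Techniques

Our first result is the projection itself.

**Theorem 1.** *Let $B\subset\mathbb H^d$ be a ball of any radius. There is a random continuous map $F$ from $B$ to a random finite tree, whose law depends only on $B$ and $\varepsilon$, with the following property. For $k$ independent copies $F_i:B\to T_i$ and any $p,q\in B$,*

$$\Pr\left[\Big|\frac1k\sum_{i=1}^k d_{T_i}(F_i(p),F_i(q))-d_{\mathbb H}(p,q)\Big|>\varepsilon\, d_{\mathbb H}(p,q)\right]\le 2e^{-\varepsilon^{7/2}k/C}.$$

*Consequently, any $n$ points of $\mathbb H^d$ embed with distortion $1+\varepsilon$ into a product of $O(\varepsilon^{-7/2}\log n)$ trees.*

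We sample sparse random hemispheres in the half-space model. Each point receives the list of hemispheres above it, from largest to smallest, and these lists form a trie. Near a hemisphere we pull the point toward the root, which makes the map continuous. The main estimate shows that interference between hemispheres is a second-order effect, uniformly in the dimension.

By gluing projections on bounded regions, we can embed the whole space.

**Theorem 2.** *The space $\mathbb H^d$ embeds with distortion $1+\varepsilon$ into a product of $O(\varepsilon^{-11/2}d\log(d/\varepsilon))$ trees.*

For fixed $\varepsilon$, the next statement shows that Theorem 1 is optimal when $d\ge\log n$, and that Theorem 2 is optimal up to a factor $O(\log d)$.

**Theorem 3.** *For every $K\ge1$, there is a set of at most $(CK)^d$ points in $\mathbb H^d$ such that every distortion-$K$ embedding of it into a product of trees uses at least $d/2$ trees.*

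We next turn to flat targets. Crofton's formula embeds $\mathbb H^d$ isometrically into $L_1$ [25], but general finite subsets of $L_1$ need polynomially many coordinates [5]. Let $k_\varepsilon(n,d)$ be the least $k$ such that every $n$-point subset of $\mathbb H^d$ embeds into $\ell_1^k$ with distortion $1+\varepsilon$.

**Theorem 4.** *We have*

$$\frac1{C_\varepsilon}\big(\min\{d,\log n\}\log n\big)^{1-C\sqrt\varepsilon\log(1/\varepsilon)}\ \le\ k_\varepsilon(n,d)\ \le\ C_\varepsilon\min\{d\log d,\log n\}\log n.$$

For unrestricted $d$, the exponent of $\log n$ therefore tends to $2$ as $\varepsilon\to0$. Euclidean metrics [14, 17] and tree metrics [21] each need only $O_\varepsilon(\log n)$ coordinates. In hyperbolic space the two costs multiply. The hard example is a $d$-dimensional tube around a binary tree.

The projection also determines the worst Euclidean distortion, uniformly in $d$.

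**Corollary 5.** *Every $n$-point subset of $\mathbb H^d$, $n\ge4$, embeds into $\ell_2$ with distortion at most $C\sqrt{\log\log n}$. This order is optimal already for $d=2$.*

### 1.3 Related Work on Trees and Hyperbolic Spaces

Gromov [15] approximated $n$ hyperbolic points by one tree with additive error $O(\log n)$. The closest predecessors of Theorem 2 are the quasi-isometric embeddings of $\mathbb H^d$ into products of $d$ trees by Buyalo and Schroeder [8] and by Buyalo, Dranishnikov and Schroeder [7]. See also Lang and Schlichenmaier [19]. These use fewer trees, but do not give distortion close to one. Brody and Reyes [6] approximate certain lattice actions on $\mathbb H^d$, at large scales, by actions on cube complexes. Hyperbolic quadtrees [18] give $(1+\varepsilon)$-approximations with costs exponential in $d$.

Hyperbolic dimension reduction was introduced by Benjamini and Makarychev [2] and studied further in [12, 22]. In those works the target is again a hyperbolic space.

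Several of our ingredients have earlier sources. Storing hash values in a trie is the idea of LSH Forest [1]. Our gluing uses diagonally shifted grids as in Chan [9], and separated scales as in [8, 19]. The $\ell_1$ lower bound combines the fork argument for trees [4, 23], Regev's entropy method [24], and the Borsuk–Ulam theorem.

## 2 Random Projection onto a Tree

We use the half-space model, with points $p=(z,x)$, $z>0$, $x\in\mathbb R^D$, and $D=d-1$. By enlarging the dimension we may assume $D\ge4$. We take $\varepsilon$ below a small absolute constant and prove error bounds $O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorems. Put $\delta=\sqrt\varepsilon$.

Up to a null set, a hyperplane $H$ is a hemisphere with center $c\in\mathbb R^D$ and radius $r$. The isometry-invariant measure on hyperplanes is

$$d\mu=\frac{dc\,dr}{\omega_D\,r^{D+1}},$$

where $\omega_D$ is the volume of the Euclidean unit ball. Define

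$$t_H(p)=\sqrt D\,\frac{r^2-z^2-|x-c|^2}{2rz},\qquad u_H=\frac12+\frac{t_H}{2\delta},\qquad f_H=[u_H],$$

where $[s]=\min\{1,\max\{0,s\}\}$. Thus $f_H$ is a continuous version of the cut made by $H$. The function $t_H/\sqrt D$ is the hyperbolic sine of the signed distance to $H$. With $\langle\cdot,\cdot\rangle$ the hyperbolic metric, this gives

$$|\nabla t_H|\le\sqrt D+|t_H|,\qquad \nabla^2t_H=t_H\langle\cdot,\cdot\rangle. \tag{1}$$

A dot denotes differentiation along a unit tangent vector. The following form of Crofton's formula is proved in Appendix A.

**Lemma 6.** *For all points $p,q$ and every unit tangent vector,*

$$\int|f_H(p)-f_H(q)|\,d\mu\ge d_{\mathbb H}(p,q),\qquad 1\le\int|\dot f_H|\,d\mu\le e^{\varepsilon/2}.$$

The projection is defined as follows.

> **Input:** a ball $B\subset\mathbb H^d$.
>
> 1. Sample a Poisson process $\Pi$ of intensity $\varepsilon\mu$ on the hyperplanes within distance $1$ of $B$. List them as $H_1,\dots,H_N$ by decreasing radius, and write $u_i=u_{H_i}$.
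> 2. Let $T$ be the trie of increasing words on $\{1,\dots,N\}$, with unit edges.
> 3. For $p\in B$, let $W(p)$ be the word $\{i:u_i(p)>0\}$. Let $b_i(p)$ be the number of its letters smaller than $i$.
> 4. Let $F(p)$ be the point on the path from the root to $W(p)$ at depth
> $$h(p)=\min\Big\{|W(p)|,\ \min_i\big(b_i(p)+|u_i(p)|\big)\Big\}.$$

We keep unit edges during the analysis. The tree in Theorem 1 is $T$ with all lengths divided by $\varepsilon$.

Call $H_i$ *active* at $p$ if $b_i(p)+|u_i(p)|\le|W(p)|$. In particular, $H_i$ is active whenever $0\le u_i(p)\le1$.

**Lemma 7.** *If $F(p)\ne F(q)$, then $d_T(F(p),F(q))\le|u_j(p)-u_j(q)|$ for some $H_j$ that is active at a point of the segment $[p,q]$. In particular, $F$ is Lipschitz.*

*Proof.* Assume $h(p)\le h(q)$. If the two words differ, let $i$ be the first index belonging to exactly one of them, and put $b=b_i(p)=b_i(q)$. Otherwise put $i=N+1$ and $b=|W(p)|$. The two root paths agree down to depth $b$.

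Suppose $h(p)<b$. The minimum defining $h(p)$ is then attained at some $j<i$. This $H_j$ is active at $p$, and $b_j(q)=b_j(p)$. Since $F(p)$ is an ancestor of $F(q)$, their distance is $h(q)-h(p)\le|u_j(q)|-|u_j(p)|$.

Suppose $h(p)\ge b$. The words must differ, and the distance is at most

$$h(p)+h(q)-2b\le|u_i(p)|+|u_i(q)|=|u_i(p)-u_i(q)|.$$

The function $u_i$ vanishes somewhere on $[p,q]$, and $H_i$ is active there. ∎

We now describe $F$ around a fixed point $p\in B$. For $H\in\Pi$, let $M_H$ count the hyperplanes $H'\in\Pi$ of smaller radius with $u_{H'}(p)>-1$. Call $H$ *near* if

$$|u_H(p)|\le2M_H+3.$$

Call $p$ *simple* if one of the following holds:

- no hyperplane is near;
- exactly one hyperplane $H$ is near, $M_H=0$, and $u_H(p)$ is more than $\varepsilon$ away from both $0$ and $1$.

Let $f=(f_H)_{H\in\Pi}$. Let $g_i(p)$ be the length of the part of the root path to $F(p)$ lying on an edge labeled $i$, and let $g=(g_i)_i$. Moving along an edge changes only one coordinate, so

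$$\|g(p)-g(q)\|_1\le d_T(F(p),F(q)). \tag{2}$$

**Lemma 8.** *Let $U$ be the set of points of $B$ within distance $\rho=\varepsilon^2/D$ of $p$. Every hyperplane active somewhere in $U$ is near. If $p$ is simple, then $g=f$ on $U$, and*

$$d_T(F(p'),F(q'))=\|f(p')-f(q')\|_1\qquad(p',q'\in U).$$

*In that case at most one $f_H$ is nonconstant on $U$, and it equals $u_H$ there.*

*Proof.* By (1), every $p'\in U$ satisfies

$$|u_H(p')-u_H(p)|\le\tfrac{\varepsilon}{10}(1+|u_H(p)|).$$

Hence $u_H(p')>0$ implies $u_H(p)>-1$. If $H$ is active at $p'$, it follows that $|u_H(p')|\le M_H+1$, and so $H$ is near.

Suppose $p$ is simple. For a hyperplane that is not near, $u_H$ avoids $[0,1]$ on $U$ and never determines $h$. If there is a near hyperplane $H$, then $u_H$ crosses neither $0$ nor $1$ on $U$, and no later letter occurs in any $W(p')$. Thus $F$ is a constant vertex on $U$, unless $0<u_H<1$. In that case it lies at position $u_H$ along one fixed edge labeled by $H$. ∎

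Fix a unit tangent vector at $p$, and put $w_H=1+|t_H|+|\dot t_H|$. The next lemma is the main estimate. Its proof is in Appendix A.

**Lemma 9.** *Uniformly in $d$, $B$, $p$ and the tangent vector,*

$$\mathbb E\sum_{H\text{ near}}e^{w_H}\le C\varepsilon\delta,\qquad \mathbb E\Big[\mathbf 1_{\text{not simple}}\sum_{H\text{ near}}w_H\Big]\le C\varepsilon^2\delta.$$

*Proof of Theorem 1.* Let $\ell=d_{\mathbb H}(p,q)>0$ and $Y=d_T(F(p),F(q))/(\varepsilon\ell)$. At each point of $[p,q]$, define

$$\mathcal E=\mathbf 1_{\text{not simple}}\sum_{H\text{ near}}|\dot u_H|.$$

Lemma 9 gives $\mathbb E\mathcal E\le C\varepsilon^2$. By Lemmas 7 and 8 and by (2), almost everywhere on the segment,

$$\operatorname{speed}(F)\le\|\dot f\|_1+\mathcal E,\qquad \|\dot f-\dot g\|_1\le2\mathcal E.$$

Every hyperplane for which $f_H$ is nonconstant on $B$ lies within distance $1$ of $B$, so Lemma 6 applies to the sampled hyperplanes. Integrating the first inequality gives $\mathbb EY\le1+O(\varepsilon)$. The second gives

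$$\mathbb E\,d_T(F(p),F(q))\ge\mathbb E\|f(p)-f(q)\|_1-C\varepsilon^2\ell\ge(1-C\varepsilon)\varepsilon\ell.$$

Thus $\mathbb EY=1\pm O(\varepsilon)$.

For concentration, put $\Lambda=\varepsilon^{-3/2}\max_{H\text{ near}}w_H$, where an empty maximum is zero. Lemma 9 gives

$$\mathbb E\Lambda^m\le C\,m!\,(\varepsilon^{-3/2})^{m-1}\qquad(m\ge1). \tag{3}$$

By Lemmas 7 and 8, the speed of $F$ is at most $\varepsilon\Lambda$. Jensen's inequality along the segment shows that $Y$ also satisfies (3).

By Bernstein's inequality [3, Theorem 2.10], an average of $k$ independent nonnegative variables satisfying (3) deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^{7/2}k/C}$. This proves the first assertion. A union bound over pairs proves the second. ∎

## 3 Embedding All of $\mathbb H^d$

From now on, each projection carries the rescaled tree metric. We first handle all pairs in a ball simultaneously.

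**Lemma 10.** *Let $B$ have radius $R$. Let $F_1,\dots,F_k$ be independent projections, each built for some ball containing $B$, with $k\ge C\varepsilon^{-7/2}d(R+\log(d/\varepsilon))$. With probability at least $1-e^{-\varepsilon^{7/2}k/C}$, their average distance is $(1\pm O(\varepsilon))d_{\mathbb H}$ on all of $B\times B$.*

*Proof.* Take a $\rho/2$-net of the unit tangent bundle over $B$, in the Sasaki metric. Combining a net of $B$ with a net in each fiber gives one of size $\exp(O(d(R+\log(d/\varepsilon))))$.

For a net element $(p,v)$ and one projection, put

$$X=\mathbf 1_{\text{simple}}\|\dot f\|_1/\varepsilon,\qquad Z=(\varepsilon+\mathbf 1_{\text{not simple}})\Lambda.$$

Lemmas 6 and 9 give $\mathbb EX=1\pm O(\varepsilon)$ and $\mathbb EZ=O(\varepsilon)$. Both variables are at most $2\Lambda$. By Bernstein's inequality, the same estimates hold for their averages at all net elements, with the stated probability.

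Consider a segment $[p',q']$ of length at most $\rho/2$. Its tangent vectors stay within distance $\rho$ of some net element $(p,v)$. By (1), along the segment $\dot t_H$ differs from its value at $(p,v)$ by at most $C\rho\sqrt D\,w_H\le\varepsilon w_H$. Lemmas 7 and 8 now give

$$\left|\frac{d_T(F(p'),F(q'))}{d_{\mathbb H}(p',q')}-X\right|\le Z.$$

This proves the claim for pairs at distance at most $\rho/2$. Subdividing segments gives the upper bound for all pairs.

For the remaining lower bounds, apply the concentration estimate of Theorem 1 to all pairs of an $\varepsilon\rho$-net of $B$. Then use the upper bound to pass from any pair to nearby net points. ∎

*Proof of Theorem 2.* Choose

$$k=\lceil C\varepsilon^{-9/2}d\log(d/\varepsilon)\rceil,\quad G=10\ln k,\quad N=\lceil1/\varepsilon\rceil,\quad L=NG,\quad s=e^{L-2G}.$$

For $C$ large, we have $L\le k$ and $D\le\varepsilon k$, and Lemma 10 applies to any $k/2$ or more projections on a ball of radius $2L$.

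**Step 1: projections over cubes.** For $i=1,\dots,k$, tile $\mathbb R^D$ by cubes of side $s$, shifted by $(is/k)(1,\dots,1)$. Call this grid $i$. Sample independent projections $F_i$ on the ball of radius $3L$ about $(e^L,0)$. For a cube $Q$ of grid $i$ with center $c_Q$, put

$$F_Q(z,x)=F_i(z,x-c_Q).$$

Give each $Q$ its own copy of the tree, with root $F_Q(e^L,c_Q)$.

The grids have a common refinement into *cells* of side $s/k$. Let $Q_i(A)$ be the cube of grid $i$ containing a cell $A$. Call $i$ *good for $A$* if $A$ is at distance at least $3s/k$ from the boundary of $Q_i(A)$. All but at most $6D$ indices are good.

Let $x_A$ be the center of $A$. Apply Lemma 10 on the ball of radius $2L$ about $(e^L,x_A)$, once to all the maps $F_{Q_i(A)}$ and once to those with $i$ good. This is allowed because the construction commutes with horizontal translations. Up to periodicity there are $k^D$ cells, so a union bound lets us fix an outcome in which all these applications succeed.

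Each of these maps is then $2k$-Lipschitz on that ball. For $x\in A$, the point $(e^L,c_{Q_i(A)})$ is within distance $\sqrt D e^{-2G}$ of $(e^L,x)$. Hence for $1\le z\le e^L$, the average distance from $F_{Q_i(A)}(z,x)$ to its root is

$$(1\pm O(\varepsilon))(L-\ln z)\pm k^{-8}. \tag{4}$$

This holds whether we average over all indices or over the good ones.

**Step 2: cutting off.** On the horoball $z\ge1$, define

$$\chi_Q(z,x)=\Big[\frac{L-3G-\ln z}{G}\Big]\cdot\Big[\frac{k\operatorname{dist}(x,Q^c)}{s}-1\Big].$$

Let $E_Q(p)$ be the point a fraction $\chi_Q(p)$ of the way from the root to $F_Q(p)$. Where $\chi_Q=0$, let it be the root. Put

$$\Delta_i(p,q)=\sum_{Q\text{ in grid }i}d(E_Q(p),E_Q(q)),\qquad \Delta=\frac1k\sum_i\Delta_i.$$

The speed of $E_Q$ is at most the speed of $F_Q$, plus $|\nabla\chi_Q|$ times the distance from $F_Q$ to the root. The horizontal cutoff contributes at most $ke^{-G}$ to $|\nabla\chi_Q|$. The vertical cutoff contributes at most $1/G$, and only where $L-\ln z\le4G$.

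By (4), $\Delta$ therefore has speed at most $1+O(\varepsilon)$ where $\ln z<L-4G$, and speed $O(1)$ everywhere. The horoball is convex, so

$$\Delta_i\le Ck\,d_{\mathbb H}. \tag{5}$$

**Step 3: gluing the scales.** The *core* of a cube is the set of its points at distance at least $s/k$ from its boundary. Let $\pi_i$ map every cube of grid $i$ to itself and collapse its core to its center. Coordinatewise linear interpolation makes $\pi_i$ $k$-Lipschitz. For $z\ge1$, define

$$P_i(z,x)=\big(\max\{z,e^L\},\ (1-\lambda)x+\lambda\pi_i(x)\big),\qquad \lambda=\Big[\frac{L-G-\ln z}{G}\Big].$$

This map has three properties:

- **(a)** It sends $\{\chi_Q>0\}$ to the single point $(e^L,c_Q)$, for each cube $Q$ of grid $i$.
- **(b)** Where $\ln z<L-G$, its hyperbolic speed is at most $2ke^{-G}\le k^{-8}$.
- **(c)** Where $\ln z\ge L-G$, it is $1$-Lipschitz and independent of $i$. It is the identity for $z\ge e^L$.

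Dilations are hyperbolic isometries. For $j\in\mathbb Z$, let $P_{i,j}$ and $\Delta_{i,j}$ be the copies of $P_i$ and $\Delta_i$ under dilation by $e^{jL}$. We call $j$ the *level*. For fixed $i$ and $p=(z,x)$, put $p^{(j)}=p$ whenever $z\ge e^{jL}$, and continue by $p^{(j+1)}=P_{i,j}(p^{(j)})$. Define

$$\Theta_i(p,q)=\sum_{j\in\mathbb Z}\Delta_{i,j}(p^{(j)},q^{(j)}),\qquad \Theta=\frac1k\sum_i\Theta_i.$$

The terms vanish for very negative $j$, and the series converges by (b) and (5).

Each $\Theta_i$ comes from a map to a tree. To see this, take finitely many of its cube terms and add them in order of decreasing level. When a cube $Q$ of level $j$ is added, all earlier maps are constant on $\{p:\chi_Q(p^{(j)})>0\}$. This follows from (a) for higher levels, and from disjointness within a level. We attach the tree of $Q$ by its root at the corresponding point.

Every finite partial sum thus satisfies the four-point condition, and so does $\Theta_i$. A pseudometric satisfying this condition is realized in a real tree [13].

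**Step 4: the upper bound.** Call a height $z$ *exceptional* if $\ln z\bmod L$ lies in $[L-4G,L)$. Since $\Theta$ is invariant under dilation by $e^L$, it suffices to consider $0\le\ln z<L$.

Negative levels contribute no speed, and level $0$ was bounded in Step 2. Level $1$ contributes $O(k^{-7})$ in case (b), and $O(1)$ in case (c). Each level $j\ge2$ contributes $O(k^{1-8(j-1)})$. So $\Theta$ has speed $O(1)$ at exceptional heights, and at most $1+O(\varepsilon)$ elsewhere.

Our final metric, an average of $Nk$ tree pseudometrics, is

$$\Theta^*(p,q)=\frac1N\sum_{m=0}^{N-1}\Theta(e^{mG}p,e^{mG}q).$$

Each height becomes exceptional under exactly four of these dilations. Hence $\Theta^*\le(1+O(\varepsilon))d_{\mathbb H}$.

**Step 5: the lower bound.** Let $p=(z,x)$, $q=(z',x')$ and $z_*=\max\{z,z',|x-x'|\}$. For all but at most twelve dilations, none of $z,z',z_*$ is exceptional. It suffices to prove $\Theta(p,q)\ge(1-O(\varepsilon))d_{\mathbb H}(p,q)$ in this case. We may assume $0\le\ln z_*<L-4G$.

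Put $p_j=(\max\{z,e^{jL}\},x)$, and define $q_j$ in the same way. If $z\ge e^{jL}$, then $p^{(j)}=p_j$. Otherwise, summing the displacements at lower levels gives

$$d_{\mathbb H}(p^{(j)},p_j)\le2\sqrt D e^{-2G}\le k^{-8}.$$

Since $z$ is not exceptional, the second case occurs for at most $d_{\mathbb H}(p,p_0)$ levels $j\le0$. By (5), replacing $p^{(j)},q^{(j)}$ with $p_j,q_j$ at all levels $j\le0$ costs at most $O(\varepsilon)(d_{\mathbb H}(p,p_0)+d_{\mathbb H}(q,q_0))$.

At level $0$ we have $|x-x'|\le s/k$. For every index good for the cell of $x$, both points lie over the same cube and have cutoff equal to $1$. This level contributes at least $(1-O(\varepsilon))d_{\mathbb H}(p_0,q_0)$.

At a negative level, no cutoff is positive at both points, because either one height is at least $1$ or $|x-x'|\ge1$. The contribution is therefore a sum of distances to roots. By (4) for the good indices, the negative levels together contribute at least $(1-O(\varepsilon))(d_{\mathbb H}(p,p_0)+d_{\mathbb H}(q,q_0))$.

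The triangle inequality along $p,p_0,q_0,q$ finishes the proof. ∎

## 4 Embeddings into $\ell_1$ and $\ell_2$

Any $n$ points of a tree span a weighted tree with at most $2n$ vertices. We can therefore apply embedding theorems for finite trees to each factor.

*Proof of the upper bound in Theorem 4.* Lee, de Mesmay and Moharrami [21] proved that every $n$-vertex weighted tree embeds into $\ell_1$ with distortion $1+\varepsilon$ and dimension $O(\varepsilon^{-4}\log(1/\varepsilon)\log n)$. Apply this to each tree from Theorem 1 or Theorem 2, whichever uses fewer, and concatenate the coordinates. ∎

*Proof of Corollary 5.* Fix a small constant $\varepsilon$. The ratio $Y$ in the proof of Theorem 1 satisfies $1/4\le\mathbb EY^2\le C$. By the law of large numbers, there are finitely many projections whose root mean square distance is within an absolute constant factor of $d_{\mathbb H}$ on the given points.

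Every $n$-vertex weighted tree embeds into $\ell_2$ with distortion $O(\sqrt{\log\log n})$ [23]. Scale these embeddings to be noncontracting and take their orthogonal sum.

Conversely, complete binary trees require Euclidean distortion $\Omega(\sqrt{\log\log n})$ [4], and they embed into $\mathbb H^2$ with distortion at most $2$ [26]. ∎

## 5 Lower Bounds

Both lower bounds use a $\sigma$-net $\mathcal N$ of a unit sphere in $\mathbb H^d$. For $\sigma\le1$, such a net can be chosen with at most $(C/\sigma)^d$ points.

**Lemma 11.** *Let $\Phi$ be a $K$-Lipschitz map from $\mathcal N$ either to $\ell_1^{d-1}$ or to a product of at most $(d-1)/2$ trees. There are $y,y'\in\mathcal N$, within distance $\sigma$ of two antipodal points, whose images are at distance at most $6K\sigma$.*

*Proof.* For $w$ on the sphere, give each $y\in\mathcal N$ a weight proportional to $(2\sigma-d_{\mathbb H}(w,y))_+$. Let $\widetilde\Phi(w)$ be the coordinatewise barycenter of the images.

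In a line or a tree, the barycenter is continuous in the weights, and its distance to any point is at most the weighted mean distance [27]. Thus $\widetilde\Phi$ is continuous, and $\widetilde\Phi(w)$ is within $3K\sigma$ of $\Phi(y)$ whenever $d_{\mathbb H}(w,y)\le\sigma$.

Finite trees are planar, so in both cases the image of $\widetilde\Phi$ embeds topologically into $\mathbb R^{d-1}$. By the Borsuk–Ulam theorem, two antipodal points have the same image. ∎

*Proof of Theorem 3.* Take $\sigma=1/(8K)$, and scale the embedding to be noncontracting and $K$-Lipschitz. With fewer than $d/2$ trees, Lemma 11 gives two points at distance at least $2-2\sigma>1$ whose images are at distance at most $3/4$. This is a contradiction. ∎

**The set for Theorem 4.** We may assume that $\varepsilon$ is small, since otherwise the bound is trivial for $C$ large. Put $\tau=\sqrt\varepsilon$, and let $h$ be a power of two.

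Draw a complete binary tree of depth $h$ in $\mathbb H^2\subset\mathbb H^d$, with geodesic edges of length $\lambda$ meeting at angles $2\pi/3$. For all $\lambda$ sufficiently large in terms of $\varepsilon$, distances between vertices are at least $1-\varepsilon$ times the lengths of their tree paths [26]. Choose such a $\lambda$ that is a multiple of $\tau$.

Divide every edge into *steps* of length $\tau$. Let $P$ consist of the endpoints of all steps, together with an $\varepsilon$-net of the unit sphere around each endpoint. Then

$$|P|\le C_\varepsilon2^h(C/\varepsilon)^d. \tag{6}$$

Suppose $\Phi:P\to\ell_1^k$ is noncontracting and $(1+\varepsilon)$-Lipschitz. For a step $e$, oriented away from the root, let $v_e$ be the increment of $\Phi$. Its positive and negative parts define a probability vector on $2k$ symbols,

$$\nu_e=(v_e^+,v_e^-)/\|v_e\|_1.$$

For a downward path $A$, let $\nu_A$ be the average of $\nu_e$ over its steps. Write $\mathsf H$ for Shannon entropy.

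The spheres force every step to use many coordinates.

**Lemma 12.** *Every step satisfies $\mathsf H(\nu_e)\ge(1-C\sqrt\varepsilon)\log d$.*

*Proof.* Let the step run from $o$ to $p$, and let $S$ be any set of at most $d-1$ coordinates. Write $d_S$ for the distance between images restricted to $S$. Lemma 11 gives net points $y,y'$ around $o$, close to antipodal points $w,w'$, with $d_S(y,y')=O(\varepsilon)$.

For $q\in\{o,p\}$, the hyperbolic cosine law gives

$$\cosh d_{\mathbb H}(w,q)+\cosh d_{\mathbb H}(w',q)=2\cosh(1)\cosh d_{\mathbb H}(o,q).$$

By convexity of $\cosh$, we get $d_{\mathbb H}(w,q)+d_{\mathbb H}(q,w')\le2+O(\varepsilon)$. It follows that

$$\|\Phi(y)-\Phi(q)\|_1+\|\Phi(q)-\Phi(y')\|_1-\|\Phi(y)-\Phi(y')\|_1=O(\varepsilon).$$

Every coordinate contributes a nonnegative amount to the left side. Restricting to $S$ gives $d_S(y,q)=O(\varepsilon)$, and hence $d_S(o,p)=O(\varepsilon)$.

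Since $\|v_e\|_1\ge\tau$, the largest $d-1$ entries of $\nu_e$ have total mass $O(\sqrt\varepsilon)$. Every other entry is at most $1/d$, which proves the claim. ∎

Branching forces a path to keep changing the coordinates it uses. For probability vectors, define their overlap by $\operatorname{ov}(\nu,\nu')=\sum_i\min\{\nu_i,\nu'_i\}$.

**Lemma 13.** *Let $A$ be a uniformly random downward path of $\ell$ edges from a fixed vertex. For every fixed probability vector $\nu$,*

$$\mathbb E\operatorname{ov}(\nu,\nu_A)\le2\sqrt\theta,\qquad \theta=2\varepsilon+1/\ell.$$

*Proof.* Let $\nu_A^+$ and $\nu_A^-$ be the two halves of $\nu_A$. The increment of $\Phi$ along $A$ is within $\varepsilon\ell\lambda$ of $\ell\lambda(\nu_A^+-\nu_A^-)$. If two such paths share exactly $j$ edges, comparing their endpoints gives

$$2(1-\varepsilon)(\ell-j)\le\ell\|\nu_A-\nu_{A'}\|_1+2\varepsilon\ell.$$

Thus $\operatorname{ov}(\nu_A,\nu_{A'})\le2\varepsilon+j/\ell$. Independent paths have $\mathbb Ej\le1$, so their expected overlap is at most $\theta$.

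Take $m=\lceil\theta^{-1/2}\rceil$ independent paths. We have

$$\sum_{a=1}^m\operatorname{ov}(\nu,\nu_{A_a})\le1+\sum_{a<b}\operatorname{ov}(\nu_{A_a},\nu_{A_b}).$$

Indeed, in each coordinate we charge the path with the largest entry to $\nu$, and every other path to its overlap with that one. Taking expectations bounds the desired quantity by $1/m+(m-1)\theta/2\le2\sqrt\theta$. ∎

*Proof of the lower bound in Theorem 4.* Choose a uniform root-to-leaf path $\omega$ and an independent uniform index $J\in\{0,\dots,h-1\}$. Draw a symbol $I$ from $\nu_A$, where $A$ is edge $J$ of $\omega$. Lemma 12 and concavity of entropy give

$$\mathsf H(I\mid J,\omega)\ge(1-C\sqrt\varepsilon)\log d.$$

Reveal the bits of $J$ from the most significant one. Given the earlier bits, the next bit selects the upper or lower half of a block of $2\ell$ edges. Knowing $I$ and $\omega$, one can guess it with error probability equal to half the overlap of the two halves.

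Conditional on the upper half, the lower half is a uniform downward path. By Lemma 13, the average error is at most $\sqrt{2\varepsilon+1/\ell}$. Put $\gamma=\sqrt\varepsilon\log(1/\varepsilon)$. Fano's inequality [10] bounds the conditional entropy of this bit by $C(\gamma+\ell^{-1/4})$.

Summing over $\ell=1,2,4,\dots,h/2$ gives $\mathsf H(J\mid I,\omega)\le C\gamma\log h+C$. Therefore

$$\log(2k)\ge\mathsf H(I\mid\omega)=\mathsf H(I\mid J,\omega)+\log h-\mathsf H(J\mid I,\omega)\ge(1-C\gamma)\log(dh)-C.$$

For $n$ large in terms of $\varepsilon$, choose $h$ between $\frac18\log n$ and $\frac14\log n$. Perform the construction in a subspace of dimension $\min\{d,\lfloor\log n/(C\log(1/\varepsilon))\rfloor\}$. By (6), it uses at most $n$ points, and the bound follows. Smaller values of $n$ are absorbed into $C_\varepsilon$. ∎

## 6 Conclusion

Up to distortion $1+\varepsilon$, every $n$-point hyperbolic metric is an average of $O_\varepsilon(\log n)$ tree metrics, and all of $\mathbb H^d$ is an average of $O_\varepsilon(d\log d)$. Replacing the trees by lines costs almost another factor of $\log n$ when $\varepsilon$ is small.

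Several questions remain open. We do not know the optimal powers of $\varepsilon$, whether the factor $\log d$ in Theorem 2 is necessary, or the exact exponent in Theorem 4 for fixed $\varepsilon$. Our bounds concern the number of trees and coordinates. The sampled hyperplane arrangement can be exponentially large, and we have not addressed fast evaluation of the projection.

## Appendix A. Proof of the Hyperplane Estimates

Invariance of $\mu$ is classical [16] and can be checked directly. It is clear for Euclidean similarities. Inversion divides $(c,r)$ by $|c|^2-r^2$, up to the sign of the radius, and has Jacobian $\big||c|^2-r^2\big|^{-D-1}$.

Fix $p=(z,x)$. Parametrize hyperplanes by

$$a=\sqrt D\,z/r,\qquad t=t_H(p),\qquad \xi=(x-c)/|x-c|.$$

Then $|x-c|^2/r^2=1-(a^2+2at)/D$. Put

$$V(a,t)=\Big(1-\frac{a^2+2at}{D}\Big)_+^{D/2},\qquad \varphi(a,t)=\Big(1-\frac{a^2+2at}{D}\Big)_+^{D/2-1}.$$

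We have $\partial_tV=-a\varphi$ and $\partial_aV=-(a+t)\varphi$.

Let $d\xi$ be the uniform probability measure on $S^{D-1}$. For fixed $r$, we have $dc/(\omega_Dr^D)=|dV|\,d\xi$. Also $|dr/r|=|da/a|$. Since $D\ge4$, this gives

$$d\mu=\varphi(a,t)\,da\,dt\,d\xi,\qquad \varphi(a,t)\le e^{-a^2/4+a|t|}. \tag{7}$$

Write a unit tangent vector as $z(v_0,v')$, where $v_0^2+|v'|^2=1$. Put $\zeta=\sqrt D\,(\xi\cdot v')$. Differentiation gives

$$\dot t=-(a+t)v_0-\frac{|x-c|}{r}\,\zeta.$$

Here $|x-c|/r\le1+|t|/\sqrt D$ and $|\zeta|\le\sqrt D$. Moreover, the even moments of $\zeta$ are at most those of a standard Gaussian. Therefore

$$|\dot t|\le a+2|t|+|\zeta|,\qquad \int e^{|\zeta|}\,d\xi\le2\sqrt e. \tag{8}$$

*Proof of Lemma 6.* Exchanging the sides of $H$ replaces $f_H$ by $1-f_H$. Both integrals are thus invariant under isometries, and we may work on a vertical geodesic directed downward. There $\dot t=a+t$.

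Since $V(0,t)=1$ and $V(\infty,t)=0$,

$$\int\dot f_H\,d\mu=\frac1{2\delta}\int_{-\delta}^{\delta}\int_0^\infty(-\partial_aV)\,da\,dt=1.$$

For $t\ge0$, the total variation of $V(\cdot,t)$ is $1$. For $t<0$, it is $2(1+t^2/D)^{D/2}-1\le2e^{\delta^2/2}-1$. Averaging over $t$ gives $1\le\int|\dot f_H|\,d\mu\le e^{\varepsilon/2}$. Integrating the displayed identity along the geodesic gives the remaining inequality. ∎

*Proof of Lemma 9.* We use the Mecke formula [20]: for a Poisson process $\Pi$ of intensity $\eta$ and a nonnegative function $\Psi$,

$$\mathbb E\sum_{H\in\Pi}\Psi(H,\Pi)=\int\mathbb E\,\Psi(H,\Pi\cup\{H\})\,d\eta(H).$$

For a hyperplane with parameter $a$, the variable $M_H$ counts hyperplanes with $a'>a$ and $t>-3\delta$. It is Poisson, with mean at most

$$\varepsilon\int_a^\infty V(a',-3\delta)\frac{da'}{a'}\le\varepsilon\Gamma(a),\qquad \Gamma(a)=\int_a^\infty e^{-y^2/2+3y}\frac{dy}{y}.$$

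Gaussian decay gives $\Gamma(a)e^{4a}\le C(1+\ln_+(1/a))$.

Let $\Pi_j$ be the set of $H\in\Pi$ with $M_H=j$ and $|u_H(p)|\le2j+5$. These hyperplanes satisfy $|t|\le(4j+11)\delta$. By (7), (8) and the Mecke formula,

$$\begin{aligned}
\mathbb E\sum_{H\in\Pi_j}e^{w_H}
&\le C^{j+1}\varepsilon\delta\int_0^\infty\frac{(\varepsilon\Gamma(a))^j}{j!}\,e^{-a^2/4+(4j+12)a}\,da\\
&\le C\varepsilon\delta\,\frac{(C\varepsilon)^j}{j!}\int_0^\infty(1+\ln_+(1/a))^je^{-a^2/4+12a}\,da\\
&\le C\varepsilon\delta\,(C\varepsilon)^j.
\end{aligned}\tag{9}$$

The last step uses $\int_0^1(1+\ln(1/a))^j\,da\le e\,j!$. Every near hyperplane belongs to some $\Pi_j$, so summing (9) proves the first assertion.

For the second assertion, suppose $p$ is not simple. Each near hyperplane $H$ falls into at least one of three cases.

1. **$M_H\ge1$.** Summing (9) over $j\ge1$ bounds the expected contribution by $C\varepsilon^2\delta$.

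2. **$u_H(p)$ is within $\varepsilon$ of $\{0,1\}$.** Then $t$ lies in a subset of $[-1,1]$ of length $O(\varepsilon\delta)$. By (7) and (8), the expected contribution is at most $C\varepsilon^2\delta$.

3. **$M_H=0$ and another hyperplane $H'$ is near.** Then $|u_H(p)|\le3$. Deleting $H$ lowers $M_{H'}$ by at most one, so $H'$ belongs to some $\Pi_j$ for the process without $H$. By (9), such an $H'$ exists with probability at most $C\varepsilon\delta$. The Mecke formula bounds the expected contribution by
$$C\varepsilon\delta\cdot\varepsilon\int_{|u_H(p)|\le3}w_H\,d\mu\le C\varepsilon^2\delta^2.$$

Adding the three bounds completes the proof. ∎
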